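\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\HP}{\mathbb{HP}}
\newcommand{\OP}{\mathbb{OP}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
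\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Optimal discrepancy of homogeneous DPPs]{Optimal discrepancy of homogeneous determinantal point processes and the arithmetic of the number of points}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider determinantal point processes with a Hermitian projection kernel and an isometry-invariant law on a compact, connected two-point homogeneous space of real dimension $D\geq2$. For every sufficiently large $N$ we determine, up to constant factors, the smallest $L^\infty$ ball discrepancy that such a process with $N$ points can have with high probability. Unless the space is complex projective (which includes $\Sph^2$), the optimal order is $(N^{1-1/D})^{1/2}\log N$. On $\CP^d$ it is $(N^{1-1/D}\log N\,\log(2+h_d(N)))^{1/2}$, where $h_d(N)$ is the least height of a polynomial of degree $d$, taken from an explicit lattice, that represents $N$. For $d\geq2$ it follows that the rate of the projective ensemble is attainable for only $O(x^{1/d})$ values $N\leq x$. On $\CP^2$ the optimal order is $N^{3/8}\sqrt{\log N}$ for $N=t^2+2$, and $N^{3/8}\log N$ for almost all $N=t^2+1$.
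\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Discrepancy}

Let $\Omega$ be a compact, connected two-point homogeneous space of real dimension $D\geq2$, with $\vol(\Omega)=1$. Thus $\Omega$ is one of $\Sph^d$, $\RP^d$, $\CP^d$, $\HP^d$, $\OP^2$. We always regard $\Sph^2$ as the complex projective space $\CP^1$. Given $x_1,\dots,x_N\in\Omega$, let $N_A$ be the number of these points that lie in a set $A$. Their \emph{discrepancy} is
\[
\Disc(x_1,\dots,x_N)=\sup_{A\in\mathcal A}\bigl|N_A-N\vol(A)\bigr|,
\]
where $\mathcal A$ is the family of open metric balls. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\Omega$, unless we say otherwise.

Every configuration has $\Disc\gtrsim(N^{1-1/D})^{1/2}$, by theorems of Beck for spheres \cite{BeckChen} and Skriganov in general \cite{Skriganov}. Jittered sampling gives $\Disc\lesssim(N^{1-1/D}\log N)^{1/2}$ \cite{BeckChen,BCCGT}, but it depends on a partition of $\Omega$. Determinantal point processes (DPPs) offer constructions that respect the symmetry of the space. Extending work on spheres \cite{AZ,BMO}, Beltr\'an, Etayo, Gigante, L\'opez-G\'omez and Matzke \cite{BEGLM} proved that, with high probability,
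\begin{align}
\Disc&\lesssim (N^{1-1/D})^{1/2}\log N&&\text{for the harmonic ensemble on any }\Omega,\label{eq:harm}\\
\Disc&\lesssim (N^{1-1/D}\log N)^{1/2}&&\text{for the projective ensemble on }\CP^d.\label{eq:proj}
\end{align}
As they point out, each ensemble exists only for a subsequence of values of $N$. Two improvements therefore suggest themselves. One could look for invariant DPPs that achieve \eqref{eq:proj} on the other spaces, and one could try to extend both bounds to all $N$. We show that the first is impossible, that \eqref{eq:harm} extends to all large $N$, and that the validity of \eqref{eq:proj} is an arithmetic property of $N$.

Let us describe the closest earlier results. Beltr\'an, Marzo and Ortega-Cerd\`a \cite[Section 2.2]{BMO} showed that the harmonic ensemble on $\Sph^d$, $d\geq3$, minimizes the expected Riesz $2$-energy among rotation-invariant projection kernels of the same trace. They also noted that such kernels do not exist for every trace. Borda, Grabner and Matzke \cite{BGM} computed the mean square $L^2$ discrepancy of the harmonic ensemble on spheres and of the projective ensemble, and observed that the construction of the latter does not carry over to the other projective spaces. See also \cite{LMO} for the variance of the harmonic ensemble. In the plane, the number variance of fermions filling $n$ Landau levels is known to carry a factor $\log n$ \cite{SLMS,PS}, and Proposition~\ref{prop:upper} below is a compact analogue of this fact. We know of no earlier discrepancy lower bound that covers all invariant DPPs and exceeds the bound of Beck and Skriganov.

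\subsection{Determinantal point processes}

In this paper, a \emph{DPP with $N$ points} is the point process with joint intensities $\rho_n(x_1,\dots,x_n)=\det(K(x_i,x_j))_{i,j\leq n}$, where
\[
K(x,y)=\sum_{i=1}^N\varphi_i(x)\overline{\varphi_i(y)}
\]
and $\varphi_1,\dots,\varphi_N$ are orthonormal in $L^2(\Omega,\C)$. No continuity is assumed. The process is unchanged if $K$ is conjugated, or multiplied by $c(x)\overline{c(y)}$ with $|c|=1$. We call it \emph{homogeneous} if its law is invariant under the isometries of $\Omega$. This is weaker than the invariance of $K$ required in \cite{BEGLM}, and it covers the projective ensemble, whose kernel is invariant only up to the two operations just mentioned. A homogeneous DPP has $\E N_A=N\vol(A)$.

We use three standard facts. First,
\begin{equation}\label{eq:var}
\Var(N_A)=\int_A\int_{A^c}|K(p,q)|^2\dd q\dd p.
\end{equation}
Second, $N_A$ has the law of a sum of independent Bernoulli variables \cite[Theorem 4.5.3]{GAF}. Third, DPPs are negatively associated \cite[Section 3]{Lyons}, so that for disjoint Borel sets $A_1,\dots,A_n$ and real $t_1,\dots,t_n$,
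\begin{equation}\label{eq:NA}
\Prob(N_{A_i}<t_i\text{ for all }i)\leq\prod_{i}\Prob(N_{A_i}<t_i).
\end{equation}
For upper bounds we rely on the following result.

\begin{theorem}[{\cite[Theorem 1.3]{BEGLM}}]\label{th:source}
Let $M>0$. With probability at least $1-N^{-M}$, a homogeneous DPP with $N\geq2$ points satisfies
\[
\Disc=O_M\Bigl(\log N+\bigl(\log N\sup_{A\in\mathcal A}\Var(N_A)\bigr)^{1/2}\Bigr).
\]
\end{theorem}

The proof in \cite{BEGLM} applies Bernstein's inequality to $O(N^{D+1})$ balls that bracket all the others. It uses homogeneity only through $\E N_A=N\vol(A)$, so it is valid under our definition.

\subsubsection{The ensembles $\calX_{k,S}$}\label{sec:ensembles}

Put $\kappa=\pi/(2\diam\Omega)$, which is $1/2$ for spheres and $1$ for projective spaces, and let $u(p,q)=\sin^2(\kappa\dist(p,q))$. For fixed $p$ and uniform $q$, the variable $u$ has density $c_\Omega u^\alpha(1-u)^\beta$ on $[0,1]$. Here $\alpha=D/2-1$, and $\beta=\alpha,-\frac12,0,1,3$ for $\Sph^d,\RP^d,\CP^d,\HP^d,\OP^2$, respectively \cite{ADGMS}. For $j\geq0$ define spaces $E_{k,j}$ as follows.
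\begin{itemize}
\item On any $\Omega$, for $k=0$: the $j$th eigenspace of the Laplace--Beltrami operator.
\item On $\RP^d$, for $k=1$: the spherical harmonics of degree $2j+1$ on $\Sph^d$.
\item On $\CP^d$, for $k\geq0$: the harmonic polynomials of bidegree $(k+j,j)$ on $\C^{d+1}$.
\end{itemize}
In the last two cases we evaluate the functions at measurably chosen unit representatives of the points of $\Omega$. Fix $k$, let $m_j=\dim E_{k,j}$, and consider the normalized Jacobi polynomials
\[
R_j(u)=P_j^{(\alpha,\beta+k)}(1-2u)\big/P_j^{(\alpha,\beta+k)}(1).
\]
The spaces $E_{k,j}$, $j\geq0$, are mutually orthogonal. The reproducing kernel of $E_{k,j}$ is $m_j\langle p,q\rangle^kR_j(u(p,q))$, where the middle factor is omitted if $k=0$; see \cite{ADGMS}, \cite[(4.1.5)]{Szego} and \cite{Folland} for the three cases.

For a finite nonempty set $S\subset\Z_{\geq0}$, let $\calX_{k,S}$ be the DPP associated with $\bigoplus_{j\in S}E_{k,j}$. It is homogeneous, and
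\begin{equation}\label{eq:kernel}
N=\sum_{j\in S}m_j,\qquad |K|^2=(1-u)^kF(u)^2,\qquad\text{where }F=\sum_{j\in S}m_jR_j.
\end{equation}
The harmonic ensemble is $\calX_{0,\{0,\dots,L\}}$, and the projective ensemble of \cite{BE} is $\calX_{L,\{0\}}$. We will see that every homogeneous DPP is some $\calX_{k,S}$.

\subsubsection{The height of the number of points}

On $\CP^d$ we have $m_j=p_j(k)$, where
\begin{equation}\label{eq:pj}
p_j(X)=\frac{X+2j+d}{d}\binom{j+d-1}{d-1}\binom{X+j+d-1}{d-1}
\end{equation}
has degree $d$ in $X$. Let $\Lambda_d$ be the additive group generated by $p_0,p_1,\dots$. It is a lattice of full rank in the space of polynomials of degree at most $d$ (see Section~\ref{sec:construction}).

\begin{definition}
The height of a polynomial is the largest modulus of its coefficients. Let $h_d(N)$ be the least height of a polynomial $P\in\Lambda_d$ whose coefficient of $X^d$ is positive and such that $P(n)=N$ for some integer $n\geq0$. Set
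\[
\ell_\Omega(N)=\begin{cases}\log(2+h_d(N))&\text{if }\Omega=\CP^d,\ d\geq1,\\ \log N&\text{otherwise.}\end{cases}
\]
\end{definition}

The choice $P=Np_0$, $n=0$, gives $h_d(N)\lesssim N$. The choice $P=p_0=\binom{X+d}{d}$ shows that $h_d$ is bounded on the cardinalities of the projective ensemble. In particular, $h_1$ is bounded.

\subsection{Main results}

For $0<\delta\leq\infty$, define
\[
V(\delta)=\int_\Omega\int_\Omega|K(p,q)|^2\min\bigl(\delta,\dist(p,q)\bigr)\dd q\dd p.
\]
We begin with a counterpart of Theorem~\ref{th:source} for lower bounds.

\begin{theorem}\label{th:tool}
There is $c=c(\Omega)>0$ with the following property. If $0<\delta\leq c$ and a homogeneous DPP satisfies $V(\delta)\geq c^{-1}\log(1/\delta)$, then
\[
\Disc\geq c\bigl(V(\delta)\log(1/\delta)\bigr)^{1/2}
\]
with probability at least $1-\exp(-c\,\delta^{-1/2})$.
\end{theorem}

The problem is then to bound $V(\delta)$ from below for all homogeneous processes at once.

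\begin{theorem}\label{th:lower}
Every homogeneous DPP with $N$ points on $\Omega$ satisfies
\[
\sup_{A\in\mathcal A}\Var(N_A)\gtrsim V\bigl(N^{-1/(8D)}\bigr)\gtrsim N^{1-1/D}\ell_\Omega(N).
\]
\end{theorem}

Taking $\delta=N^{-1/(8D)}$ in Theorem~\ref{th:tool} gives our lower bound for the discrepancy.

\begin{corollary}\label{cor:lower}
There is $c=c(\Omega)>0$ such that, for all sufficiently large $N$, every homogeneous DPP with $N$ points on $\Omega$ satisfies
\[
\Disc(x_1,\dots,x_N)\geq c\bigl(N^{1-1/D}\,\ell_\Omega(N)\log N\bigr)^{1/2}
\]
with probability at least $1-\exp(-cN^{1/(16D)})$.
\end{corollary}

These bounds are attained on every space and for every large $N$.

\begin{theorem}\label{th:upper}
For every sufficiently large $N$ there is a homogeneous DPP with exactly $N$ points on $\Omega$ such that
\[
\sup_{A\in\mathcal A}\Var(N_A)\lesssim V(\infty)\lesssim N^{1-1/D}\ell_\Omega(N).
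\]
\end{theorem}

Theorem~\ref{th:source} turns this into a discrepancy estimate.

\begin{corollary}\label{cor:upper}
For every $M>0$, the process of Theorem~\ref{th:upper} satisfies
\[
\Disc(x_1,\dots,x_N)=O_M\Bigl(\bigl(N^{1-1/D}\,\ell_\Omega(N)\log N\bigr)^{1/2}\Bigr)
\]
with probability at least $1-N^{-M}$.
\end{corollary}

Thus the optimal order is that of \eqref{eq:harm} when $\ell_\Omega(N)\asymp\log N$, and it is that of \eqref{eq:proj} exactly when $\ell_\Omega(N)$ is bounded. Our last result describes how often each case occurs.

\begin{theorem}\label{th:height}
Let $\Omega=\CP^d$ with $d\geq2$, and let $x\geq4$.
\begin{enumerate}
\item[(a)] For $H\geq1$, at most $O(H^{d+2}x^{1/d})$ integers $N\leq x$ have $h_d(N)\leq H$. Moreover, $\ell_\Omega(N)\asymp\log N$ for all but $O(x^{3/4})$ integers $N\leq x$.
\item[(b)] For every $2\leq H\leq\sqrt x$ there is $N\asymp x$ with $\ell_\Omega(N)\asymp\log H$.
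\item[(c)] Let $d=2$. Then $h_2(t^2+2)\leq2$ for all integers $t\geq0$, whereas $\ell_\Omega(t^2+1)\asymp\log t$ for all but $O(\sqrt x)$ positive integers $t\leq x$.
\end{enumerate}
\end{theorem}

By (a), whatever constant is allowed in \eqref{eq:proj}, homogeneous DPPs can achieve that bound with probability $1/2$ for only $O(x^{1/d})$ values $N\leq x$. The projective ensemble already covers that many values, up to a constant factor.

Both hypotheses on the process matter in Corollary~\ref{cor:lower}. Jittered sampling is a DPP that satisfies \eqref{eq:proj} for all $N$, and a random isometry makes its law invariant. We do not determine the optimal constants.

Section~\ref{sec:general} contains the proof of Theorem~\ref{th:tool}. We classify the homogeneous DPPs in Section~\ref{sec:classification} and estimate their variance in Section~\ref{sec:variance}, which gives Theorem~\ref{th:lower}. Theorems~\ref{th:upper} and~\ref{th:height} are proved in Sections~\ref{sec:construction} and~\ref{sec:height}.

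\section{A general lower bound for the discrepancy of homogeneous DPPs}\label{sec:general}

A \emph{shell} of width $r_2-r_1$ is a set of the form $\{p: r_1\leq\dist(o,p)<r_2\}$. It is the difference of two nested balls, the smaller of which may be empty. We look for many disjoint shells with large variance.

\begin{lemma}\label{lem:shells}
The following hold for every homogeneous DPP.
\begin{enumerate}
\item[(a)] If $A$ is a shell of width at most $\delta$, then $\Var(N_A)\lesssim V(\delta)$.
\item[(b)] If $\delta\leq1$, there are $\gtrsim1/\delta$ disjoint shells $A$ with $\Var(N_A)\gtrsim V(\delta)$.
\end{enumerate}
In particular, $V(\delta)\lesssim\sup_{A\in\mathcal A}\Var(N_A)\lesssim V(\infty)$ for $\delta\leq1$.
\end{lemma}

\begin{proof}
(a) Write $A(o)$ for the shell with the given radii and center $o$. Its variance does not depend on $o$, so averaging \eqref{eq:var} gives
\[
\Var(N_A)=\iint|K(p,q)|^2\vol\{o: p\in A(o),\ q\notin A(o)\}\dd q\dd p.
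\]
For such a center $o$, the number $\dist(o,p)$ lies in $[r_1,r_2)$ and is within $\dist(p,q)$ of an endpoint. Since $\dist(\cdot,p)$ has a bounded density, the volume is $O(\min(\delta,\dist(p,q)))$.

(b) Fix $p\neq q$, and put $r=\dist(p,q)$ and $\xi(o)=|\dist(o,p)-\dist(o,q)|$. Then $|u(o,p)-u(o,q)|\leq\xi(o)\leq r$. The reproducing kernel of $E_{0,1}$ has the form $\gamma_0-\gamma_1u$ with $\gamma_1>0$, and the reproducing property yields
\[
\int_\Omega\bigl(u(o,p)-u(o,q)\bigr)^2\dd o=\frac{2}{\gamma_1}u(p,q)\asymp r^2.
\]
Since $\min(\delta,\xi)\geq(\xi/r)^2\min(\delta,r)$, we obtain
\begin{equation}\label{eq:xi}
\int_\Omega\min(\delta,\xi(o))\dd o\asymp\min(\delta,r).
\end{equation}
Choose $o\in\Omega$ and $\tau\in[0,\delta)$ uniformly, and cut $\Omega$ into $O(1/\delta)$ shells $A_i$ centered at $o$, with radii in $\tau+\delta\Z$. Given $o$, the points $p$ and $q$ lie in different shells with probability $\min(1,\xi(o)/\delta)$. By \eqref{eq:var} and \eqref{eq:xi}, some choice of $o$ and $\tau$ has
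\[
\sum_i\Var(N_{A_i})\gtrsim V(\delta)/\delta.
\]
The terms below a small constant times $V(\delta)$ contribute at most half of this sum. By (a), there must be $\gtrsim1/\delta$ other terms.

The last assertion follows because a ball is a shell, and the variance of a shell is at most $4\sup_{A\in\mathcal A}\Var(N_A)$.
\end{proof}

We also need a standard reverse form of Bernstein's inequality.

\begin{lemma}\label{lem:tail}
Let $Y$ be a centered sum of independent Bernoulli variables, with variance $\sigma^2$. If $3\leq t\leq\sigma/2$, then $\Prob(Y\geq t\sigma/12)\geq\frac14e^{-6t^2}$.
\end{lemma}

\begin{proof}
Let $\psi(\theta)=\log\E e^{\theta Y}$. A Bernoulli variable with parameter $p$ contributes $p(1-p)e^\theta/(1-p+pe^\theta)^2$ to $\psi''(\theta)$. For $0\leq\theta\leq1$ we therefore have $\sigma^2/3\leq\psi''(\theta)\leq3\sigma^2$, and so $\theta^2\sigma^2/6\leq\psi(\theta)\leq3\theta^2\sigma^2/2$. Take $\theta=t/\sigma\leq1/2$. By the Paley--Zygmund inequality,
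\[
\Prob\bigl(e^{\theta Y}\geq\tfrac12e^{\psi(\theta)}\bigr)\geq\tfrac14e^{2\psi(\theta)-\psi(2\theta)}\geq\tfrac14e^{-6t^2}.
\]
On this event $\theta Y\geq t^2/6-\log2\geq t^2/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tool}]
Let $A_1,\dots,A_n$ be the shells of Lemma~\ref{lem:shells}(b), and put $\sigma_i^2=\Var(N_{A_i})$ and $t^2=\frac1{12}\log(1/\delta)$. If $c$ is small enough, the hypotheses imply $3\leq t\leq\sigma_i/2$ for all $i$. By \eqref{eq:NA} and Lemma~\ref{lem:tail},
\[
\Prob\bigl(N_{A_i}-N\vol(A_i)<t\sigma_i/12\text{ for all }i\bigr)\leq\bigl(1-\tfrac14\delta^{1/2}\bigr)^n\leq\exp(-c\,\delta^{-1/2}).
\]
Outside this event, one of the two balls that define some $A_i$ shows that $\Disc\geq t\sigma_i/24\gtrsim(V(\delta)\log(1/\delta))^{1/2}$.
\end{proof}

\begin{remark}
Let $\Disc_2^2$ be the integral of $|N_A-N\vol(A)|^2$ over all balls, with center and radius uniformly distributed. By \eqref{eq:var} and \eqref{eq:xi} with $\delta=\infty$, we have $\E\Disc_2^2\asymp V(\infty)$. Hence Theorems~\ref{th:lower} and~\ref{th:upper} also show that the optimal order of $\E\Disc_2^2$ is $N^{1-1/D}\ell_\Omega(N)$.
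\end{remark}

\section{The homogeneous DPPs on the two-point homogeneous spaces}\label{sec:classification}

For invariant kernels the next statement is known, with $k=0$ \cite{BMO,ADGMS}. To treat invariant laws we use triple products, as in Bargmann's approach to Wigner's theorem \cite{Bargmann}.

\begin{proposition}\label{prop:class}
Every homogeneous DPP on $\Omega$ has the law of some $\calX_{k,S}$.
\end{proposition}

\begin{proof}
Let $G$ be the universal cover of the identity component of the isometry group. It is one of the compact groups $\mathrm{Spin}(d+1)$, $\mathrm{SU}(d+1)$, $\mathrm{Sp}(d+1)$, $F_4$. For fixed $k$, the spaces $E_{k,j}$ are irreducible and pairwise inequivalent representations of $G$ (see \cite[Chapter 12]{Rudin} for the complex case).

View $\varphi=(\varphi_1,\dots,\varphi_N)$ as a column vector. Since $\rho_1$ is invariant, $|\varphi|^2=N$ almost everywhere. Thus $\Pi(x)=\varphi(x)\varphi(x)^*/N$ is a projection of rank one, and $\int\Pi=I/N$. Put $t(x,y)=\tr(\Pi(x)\Pi(y))$, so that $\rho_2=N^2(1-t)$. The integral operator with kernel $t$ commutes with $G$, and its range is the span of the entries of $\Pi$. This span is therefore a finite sum of Laplace eigenspaces. After a change on a null set, $\Pi$ is real analytic.

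Let $T(x,y,z)=\tr(\Pi(x)\Pi(y)\Pi(z))$. We have
\[
N^{-3}\rho_3=1-t(x,y)-t(y,z)-t(z,x)+2\operatorname{Re}T,\qquad|T|^2=t(x,y)t(y,z)t(z,x).
\]
So $\operatorname{Re}T$ and $|T|$ are invariant, and
\[
\bigl(T(gx,gy,gz)-T(x,y,z)\bigr)\bigl(T(gx,gy,gz)-\overline{T(x,y,z)}\bigr)=0
\]
on the connected manifold $G\times\Omega^3$. By analyticity, one factor vanishes identically. If it is the second, taking $g$ to be the identity shows that $T$ is real. In both cases $T$ is invariant.

Fix $o\in\Omega$ and a unit vector $v$ in the range of $\Pi(o)$. By analyticity, $\Pi(x)v\neq0$ for almost every $x$. These vectors span $\C^N$, because $\int\Pi=I/N$. Given $g\in G$, take a unit vector $v'$ in the range of $\Pi(go)$. Then
\[
\langle\Pi(gx)v',\Pi(gy)v'\rangle=T(go,gy,gx)=T(o,y,x)=\langle\Pi(x)v,\Pi(y)v\rangle.
\]
Hence a unitary matrix $U_g$ maps $\Pi(x)v$ to $\Pi(gx)v'$ for all $x$. It follows that
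\begin{equation}\label{eq:equivariant}
\Pi(gx)=U_g\Pi(x)U_g^*
\end{equation}
for almost all $x$, and then for all $x$. A unitary matrix commuting with every $\Pi(x)$ multiplies $v$, and hence every $\Pi(x)v$, by one and the same scalar. Thus \eqref{eq:equivariant} determines $U_g$ up to a scalar and defines a homomorphism $G\to\mathrm{PU}(N)$. Its graph is closed, so it is continuous. As $G$ is simply connected, we can choose $g\mapsto U_g$ to be a representation in $\mathrm{SU}(N)$.

The stabilizer $G_o$ acts on $v$ by a character $\chi$. The coordinates of $g\mapsto\sqrt N\,U_gv$ are orthonormal in $L^2(G)$, and they span a $G$-invariant subspace of
\[
L^2_\chi=\{f\in L^2(G): f(gh)=\chi(h)f(g)\text{ for }h\in G_o\}.
\]
Since $\sqrt N\,U_gv$ is a unimodular multiple of $\varphi(go)$, this subspace defines the original process. It remains to list the possible characters.

For $\Sph^d$ with $d\geq3$, $\HP^d$ and $\OP^2$, the group $G_o$ is $\mathrm{Spin}(d)$, $\mathrm{Sp}(d)\times\mathrm{Sp}(1)$ and $\mathrm{Spin}(9)$, respectively, so $\chi$ is trivial. For $\RP^d$, the character is trivial on the identity component $\mathrm{Spin}(d)$ of $G_o$. (When $d=2$, this is because the other component acts on that circle by inversion.) So $L^2_\chi$ consists of the even or of the odd functions on $\Sph^d$. For $\CP^d$ we have $G_o\cong\mathrm U(d)$, and $L^2_\chi$ consists of the functions on $\Sph^{2d+1}$ with $f(\zeta p)=\zeta^kf(p)$ for $|\zeta|=1$, where $k\in\Z$. Conjugating if necessary, we may take $k\geq0$.

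In all cases $L^2_\chi=\bigoplus_{j\geq0}E_{k,j}$, with $k$ as in Section~\ref{sec:ensembles}. Its invariant subspaces of finite dimension are the finite sums $\bigoplus_{j\in S}E_{k,j}$.
\end{proof}

\section{The variance of the ensembles $\calX_{k,S}$. Proof of Theorem~\ref{th:lower}}\label{sec:variance}

All estimates in this section are uniform in $k$ and $S$. Since $S$ is arbitrary, we replace pointwise asymptotics of the kernel with a variational problem on $\Z_{\geq0}$.

Let $\mathrm d\nu=c_\Omega u^\alpha(1-u)^{\beta+k}\dd u$ and $s=\alpha+\beta+k+1$. By the reproducing property, $\int R_iR_j\dd\nu=\delta_{ij}/m_j$. The formula for the norm of a Jacobi polynomial \cite[(4.3.3)]{Szego} then gives
\begin{equation}\label{eq:mj}
m_j=\frac{(2j+s)\,\Gamma(j+s)\,\Gamma(j+\alpha+1)}{c_\Omega\,\Gamma(\alpha+1)^2\,\Gamma(j+\beta+k+1)\,j!}.
\end{equation}
Since $R_j(0)=1$, the three-term recurrence has the form
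\begin{equation}\label{eq:rec}
uR_j=a_j(R_j-R_{j+1})+c_j(R_j-R_{j-1}),\qquad a_j=\frac{(j+\alpha+1)(j+s)}{(2j+s)(2j+s+1)},
\end{equation}
with $c_0=0$. The value of $a_j$ comes from the leading coefficients of $R_j(u)={}_2F_1(-j,j+s;\alpha+1;u)$. Computing $\int uR_jR_{j+1}\dd\nu$ in two ways shows that $m_ja_j=m_{j+1}c_{j+1}$.

Put $\lambda_j=\sqrt{(j+1)(j+k+1)}$ and $\pi_j=m_0+\dots+m_j$. From \eqref{eq:mj} we get $m_j\asymp(j+1)^\alpha(j+k+1)^{\alpha+1}$, and hence
\begin{equation}\label{eq:sizes}
m_j\asymp\frac{\lambda_j^D}{j+1},\qquad\sqrt{a_j}\asymp\frac{j+1}{\lambda_j},\qquad m_j\sqrt{a_j}\asymp\lambda_j^{D-1},\qquad\pi_j\asymp\lambda_j^D.
\end{equation}
As $\alpha\geq0$, we also have
\begin{equation}\label{eq:monotone}
m_i\lesssim m_j\quad\text{and}\quad m_ia_i\lesssim m_ja_j\qquad\text{for }i\leq j.
\end{equation}

\begin{lemma}\label{lem:variational}
For $r>0$, let
\begin{equation}\label{eq:Phi}
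\Phi(r)=\inf_g\Bigl\{\sum_{j\geq0}m_j\bigl(g_j-\mathbf 1_S(j)\bigr)^2+\frac1{r^2}\sum_{j\geq0}m_ja_j(g_{j+1}-g_j)^2\Bigr\},
\end{equation}
where $g$ ranges over the finitely supported real sequences. Then $\calX_{k,S}$ satisfies $V(\delta)\asymp\int_0^\delta\Phi(r)\dd r$ for $0<\delta\leq\infty$.
\end{lemma}

\begin{proof}
Let $Q=\sum_jg_jm_jR_j$, which is an arbitrary real polynomial. By orthogonality and \eqref{eq:rec}, the expression in braces equals
\[
\int_0^1\bigl((Q-F)^2+r^{-2}uQ^2\bigr)\dd\nu.
\]
The integrand is minimized pointwise by $Q=r^2F/(u+r^2)$, a uniform limit of polynomials. Therefore
\[
\Phi(r)=\int_0^1F^2\frac{u}{u+r^2}\dd\nu.
\]
Now $\int_0^\delta u(u+r^2)^{-1}\dd r=\sqrt u\arctan(\delta/\sqrt u)\asymp\min(\delta,\sqrt u)$. Since $\sqrt u\asymp\dist$, the claim follows from \eqref{eq:kernel}.
\end{proof}

The next lemma is a discrete version of the transition layer estimate of Modica and Mortola \cite{MM}. A sequence close to $\mathbf 1_S$ has to descend from $1$ to $0$, and both fast and slow descents are costly.

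\begin{lemma}\label{lem:layer}
If $n\geq0$ and $0<r\leq\sqrt{a_n}$, then
\[
\Phi(r)\gtrsim\min\Bigl(\sum_{j\in S,\ j\geq n}m_j,\ \frac{m_n\sqrt{a_n}}{r}\Bigr).
\]
\end{lemma}

\begin{proof}
If $g_j\leq3/4$ for all $j\geq n$, the first sum in \eqref{eq:Phi} is at least $\frac1{16}\sum_{j\in S,\,j\geq n}m_j$. Otherwise, let $i\geq n$ be the last index with $g_i>3/4$, and let $i+l$ be the first later index with $g_{i+l}<1/4$. At the $l-1$ indices in between, $|g_j-\mathbf 1_S(j)|\geq1/4$. By the Cauchy--Schwarz inequality, $\sum_{j=i}^{i+l-1}(g_{j+1}-g_j)^2\geq1/(4l)$. Put $w=\sqrt{a_n}/r\geq1$. By \eqref{eq:monotone}, the expression in braces is
\[
\gtrsim m_n\bigl(l-1+w^2/l\bigr)\geq m_n(2w-1)\geq m_nw.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
If $J=\max S$, then $\calX_{k,S}$ satisfies
\[
V\bigl(N^{-1/(8D)}\bigr)\gtrsim N^{1-1/D}\log(J+2).
\]
\end{proposition}

\begin{proof}
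Put $W=N^{1/D}$ and $\delta=W^{-1/8}$. Let $n$ be the least index with $\pi_n\geq N/2$. Then $n\leq J$ and $\sum_{j\in S,\,j\geq n}m_j\geq N/2$.

We claim that $\lambda_n\asymp W$. The lower bound follows from \eqref{eq:sizes}. For the upper bound, use $\lambda_n\leq2\lambda_{n-1}$ and $\pi_{n-1}<N/2$ if $n\geq1$, and use $\pi_0=m_0\lesssim m_J\leq N$ if $n=0$. In particular, $n+1\leq\lambda_n\lesssim W$.

By Lemma~\ref{lem:layer}, $\Phi(r)\gtrsim W^D/(1+Wr)$ for $r\leq\sqrt{a_n}$. Moreover,
\[
W\min(\delta,\sqrt{a_n})\asymp\min(W^{7/8},n+1)\gtrsim(n+1)^{7/8}.
\]
Lemma~\ref{lem:variational} now gives $V(\delta)\gtrsim W^{D-1}\log(n+2)$. This proves the proposition when $J+1\leq(n+1)^2$.

Suppose that $J+1>(n+1)^2$. Then
\[
\lambda_J\geq\lambda_n\sqrt{(J+1)/(n+1)}\gtrsim W(J+1)^{1/4},
\]
and by \eqref{eq:sizes},
\[
\sqrt{a_J}\lesssim\min\bigl(1,(J+1)/W\bigr)\leq\delta(J+1)^{1/8}.
\]
Lemma~\ref{lem:layer} at the index $J$ gives $\Phi(r)\gtrsim m_J$ for $r\leq\sqrt{a_J}$. Since $D\geq2$, we conclude that
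\[
V(\delta)\gtrsim m_J\min(\delta,\sqrt{a_J})\gtrsim\lambda_J^{D-1}(J+1)^{-1/8}\gtrsim W^{D-1}(J+1)^{1/8},
\]
which is more than we need.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The first inequality is part of Lemma~\ref{lem:shells}. By Propositions~\ref{prop:class} and~\ref{prop:lower}, it remains to check that $\ell_\Omega(N)\lesssim\log(J+2)$ for every $\calX_{k,S}$, where $J=\max S$. If $\Omega$ is not complex projective, then $k\leq1$ and $N\leq\pi_J\lesssim(J+1)^D$. If $\Omega=\CP^d$, then $N=P(k)$ with $P=\sum_{j\in S}p_j\in\Lambda_d$. This polynomial has a positive coefficient of $X^d$ and height $O((J+1)^{2d})$. Hence $h_d(N)\lesssim(J+1)^{2d}$.
\end{proof}

Proposition~\ref{prop:lower} is sharp for dense sets with a bounded number of gaps.

\begin{proposition}\label{prop:upper}
Let $J\geq1$ be an integer, and let $S\subset[0,J)$ be a union of at most $I$ intervals of integers, with $\#S\geq J/3$. Then $\calX_{k,S}$ satisfies
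\[
V(\infty)\lesssim I^2N^{1-1/D}\log(J+2).
\]
\end{proposition}

\begin{proof}
Consider first the set $\{0,\dots,n\}$, and let $w=\sqrt{a_n}/r$. For an integer $1\leq l\leq n+1$, take $g_j=\min(1,(n+1-j)_+/l)$ in \eqref{eq:Phi}. This gives $\Phi(r)\lesssim m_n(l-1+w^2/l)$. We use $l=\lceil w\rceil$ when $w\leq n+1$, and $g=0$ otherwise. The result is $\Phi(r)\lesssim m_n\min(w^2,w,n+1)$. For this set, therefore,
\[
V(\infty)\lesssim m_n\sqrt{a_n}\int_0^\infty\min(w^2,w,n+1)\frac{\mathrm dw}{w^2}\lesssim\lambda_n^{D-1}\log(n+2).
\]
In general, $\mathbf 1_S$ is a signed sum of at most $2I$ indicators of such sets, with $n<J$. By \eqref{eq:kernel}, $V(\infty)^{1/2}$ is a weighted $L^2$ norm of $F$. The triangle inequality gives $V(\infty)\lesssim I^2\lambda_J^{D-1}\log(J+2)$. Finally, at least $J/6$ elements $j\in S$ have $j+1\geq J/6$, so $N\gtrsim Jm_J\asymp\lambda_J^D$.
\end{proof}

\section{Homogeneous DPPs with a prescribed number of points.\\ Proof of Theorem~\ref{th:upper}}\label{sec:construction}

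We must solve $\sum_{j\in S}m_j=N$ with $S$ as in Proposition~\ref{prop:upper}. Representing large integers as sums of distinct values of a polynomial is a classical problem \cite{Graham}. Here we need a version for several polynomials at once, with control on the shape of $S$. The proof combines finite differences, as in Wright's easier Waring problem \cite{Wright}, with Prouhet's identity for binary digits. It also uses Hilbert's theorem \cite{Hilbert}: for each $e\geq1$, every positive integer is a sum of a bounded number of $e$th powers of positive integers.

\begin{lemma}\label{lem:waring}
Let $\mu=(\mu_0,\dots,\mu_n)$ be a vector of nonzero rational polynomials of degrees $e_0<\dots<e_n=E$. The group $\Lambda$ generated by $\mu(0),\mu(1),\dots$ is a lattice of full rank in $\Q^{n+1}$. For every $A\geq1$ there is $C=C(\mu,A)$ with the following property. Let $B\geq C$ be an integer, let $J=2^{E+1}B$, and let $v\in\Lambda$ satisfy
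\[
\Bigl|v_i-\frac12\sum_{j=0}^{J-1}\mu_i(j)\Bigr|\leq AB^{e_i},\qquad0\leq i\leq n.
\]
Then $v=\sum_{j\in S}\mu(j)$, where $S\subset[0,J)$ is a union of at most $C$ intervals of integers and $\#S\geq J/3$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $\mu$ and $A$. Write $\Delta_hf(x)=f(x+h)-f(x)$ and $b(x)=\bigl(\binom x0,\dots,\binom xE\bigr)$.

\emph{Step 1. If $B$ is large, every $z\in\Z^{E+1}$ with $z_e=O(B^e)$ for all $e$ can be written as $\sum_{0\leq x<B}\eta_xb(x)$, where $\eta_x\in\{0,\pm1\}$ and only $O(1)$ of the $\eta_x$ are nonzero.}

Let $B'=B/(2\cdot3^E)$. For integers $0\leq e\leq E$, $t\in\{2,3\}$, $1\leq h\leq B'$ and $0\leq x<B/2$, consider the vector
\begin{equation}\label{eq:gadget}
\Delta_h\Delta_{th}\cdots\Delta_{t^{e-1}h}\,b(x),
\end{equation}
which is $b(x)$ if $e=0$. It is a signed sum of the values of $b$ at $2^e$ distinct points of $[0,B)$. Its coordinates of index less than $e$ vanish, its coordinate of index $e$ is $t^{e(e-1)/2}h^e$, and its coordinate of any index $f$ is $O(B^f)$.

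We cancel $z_0,z_1,\dots,z_E$ in this order by subtracting vectors \eqref{eq:gadget} with signs. Since $z_0=O(1)$, the first stage needs $O(1)$ vectors. At stage $e\geq1$, write the current coordinate as
\[
z_e=2^{e(e-1)/2}w+3^{e(e-1)/2}w',\qquad w,w'\in\Z,\quad0\leq w'<2^{e(e-1)/2}.
\]
Then $|w|=O(B^e)$ is a sum of $O(1)$ positive integers not exceeding $(B')^e$. By Hilbert's theorem it is a sum of $O(1)$ powers $h^e$ with $1\leq h\leq B'$. Also, $w'$ is a sum of $O(1)$ ones. Thus $O(1)$ vectors \eqref{eq:gadget} cancel $z_e$. They leave the earlier coordinates equal to zero and preserve the bounds $z_f=O(B^f)$. Each time we use a vector, we choose its base point $x$ so that its $2^e$ points avoid all those used before. This excludes only $O(1)$ values of $x$, so it is possible for large $B$.

\emph{Step 2. Every $y\in\Lambda$ with $y_i=O(B^{e_i})$ equals $\sum_{0\leq x<B}\eta_x\mu(x)$, with $\eta$ as above.}

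We have $\mu=Lb$ for a rational matrix $L$. Since $b(0),\dots,b(E)$ form a basis of $\Z^{E+1}$, we get $\Lambda=L\Z^{E+1}$. The columns of $L$ with indices $e_0,\dots,e_n$ form an invertible lower triangular matrix. So $\Lambda$ is a lattice of full rank, and $Lz=y$ has a real solution with $z_e=O(B^e)$ for all $e$. The equation also has an integer solution, and $\ker L$ is spanned by integer vectors. Hence there is an integer solution within $O(1)$ of the real one, and Step~1 applies to it.

\emph{Step 3. Removing the signs.}

For $0\leq x<B$, split $\{x+Bi:0\leq i<2^{E+1}\}$ into $S_x^+$ and $S_x^-$, according to whether the binary digit sum of $i$ is even or odd. Note that $x\in S_x^+$. The identity $\Delta_B\Delta_{2B}\cdots\Delta_{2^EB}\,\mu=0$ says that $\mu$ has the same sum over $S_x^+$ and over $S_x^-$. Thus $v^*=\frac12\sum_{j<J}\mu(j)$ is the sum of $\mu$ over $S^*=\bigcup_xS_x^+$, and $v^*\in\Lambda$.

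By Step~2, $v-v^*=\sum_x\eta_x\mu(x)$. Let $S=\bigcup_xS_x$, where
\[
S_x=\begin{cases}S_x^+&\text{if }\eta_x=0,\\ S_x^+\setminus\{x\}&\text{if }\eta_x=-1,\\ S_x^-\cup\{x\}&\text{if }\eta_x=1.\end{cases}
\]
Then $\sum_{j\in S}\mu(j)=v$. The set $S$ differs in $O(1)$ elements from $S^*$, which has $J/2$ elements and is a union of at most $2^E$ intervals.
\end{proof}

Let us record what the lemma means on $\CP^d$. By \eqref{eq:pj}, the coefficient $\mu_i(j)$ of $X^{d-i}$ in $p_j(X)$ is a polynomial in $j$ of degree exactly $e_i=d-1+i$, for $0\leq i\leq d$. So $E=2d-1$, and $\Lambda=\Lambda_d$ has full rank. Fix an integer $q\geq1$ such that
\begin{equation}\label{eq:q}
q\Lambda_d\subset\Z[X],\qquad qX^i\in\Lambda_d\quad(0\leq i\leq d).
\end{equation}
Induction on $J$ gives
\begin{equation}\label{eq:sum}
\sum_{j=0}^{J-1}p_j(X)=\binom{J+d-1}{d}\binom{X+J+d-1}{d}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
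By Lemma~\ref{lem:shells}, we only have to bound $V(\infty)$.

\emph{A construction on any $\Omega$.} Take $k=0$. Either $\alpha$ is an integer, or both $\alpha+\beta$ and $\alpha-\beta$ are nonnegative integers. In each case \eqref{eq:mj} shows that $m_j$ is a polynomial in $j$ of degree $D-1$. Its values are integers and $m_0=1$, so they generate $\Z$. With $J=2^DB$, the quantity $\frac12\pi_{J-1}$ is a polynomial in $B$ of degree $D$. For large $N$ we can therefore choose $B\asymp N^{1/D}$ with $N-\frac12\pi_{J-1}=O(B^{D-1})$. Lemma~\ref{lem:waring} gives a set $S$ with $\sum_{j\in S}m_j=N$. By Proposition~\ref{prop:upper}, $\calX_{0,S}$ has $V(\infty)\lesssim N^{1-1/D}\log N$.

This proves the theorem unless $\Omega=\CP^d$ and $H:=2+h_d(N)\leq N^{1/(4d+1)}$. Assume from now on that we are in this case.

\emph{A construction for small height.} Let $P\in\Lambda_d$ and $n\geq0$ realize $h_d(N)$. The leading coefficient $a$ of $P$ satisfies $1/q\leq a\leq H$. We will change variables so that $P$ becomes close to half of \eqref{eq:sum}.

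Let $C_0$ be a large constant, and let $Z$ be the least integer with $Z\geq C_0H$ and $Z\equiv1\pmod{q^2}$. Let $B$ be the largest integer for which $J=2^{2d}B$ satisfies $\frac1{2\,d!}\binom{J+d-1}{d}\leq aZ^d$. Then $B\gtrsim C_0$ and
\begin{equation}\label{eq:B}
B^d\asymp aZ^d,\qquad aZ^d-\frac1{2\,d!}\binom{J+d-1}{d}=O(B^{d-1}).
\end{equation}
By the Chinese remainder theorem there is an integer $0\leq r<q^2Z$ with $r\equiv n\pmod Z$ and $r\equiv-ZJ\pmod{q^2}$. Define
\[
Q(X)=P\bigl(Z(X+J)+r\bigr),\qquad k=\frac{n-r}{Z}-J\in\Z,
\]
so that $Q(k)=N$. The polynomial $Z(X+J)+r$ is congruent to $X$ modulo $q^2$. By \eqref{eq:q}, $Q-P$ has coefficients in $q\Z$, and hence $Q\in\Lambda_d$.

Put $Y=X+J$. As a polynomial in $Y$, $Q=P(ZY+r)$ has leading coefficient $aZ^d$, and its other coefficients are $O(aZ^d+HZ^{d-1})=O(B^d)$. By \eqref{eq:sum} and \eqref{eq:B},
\[
Q-\frac12\sum_{j<J}p_j=O(B^{d-1})\,Y^d+\sum_{i=1}^dO(B^d)\,Y^{d-i}.
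\]
Substituting $Y=X+J$, we find that the coefficient of $X^{d-i}$ in this difference is $O(B^{d-1+i})$. None of the implied constants so far depends on $C_0$. We may therefore fix $C_0$ so large that Lemma~\ref{lem:waring} applies. It gives $Q=\sum_{j\in S}p_j$, where $S\subset[0,J)$ is a union of $O(1)$ intervals and $\#S\geq J/3$.

It remains to see that $k\geq0$. By \eqref{eq:B} we have $J\lesssim H^2$, so $ZJ+r\lesssim H^3\leq N^{3/(4d+1)}$. On the other hand, $N=P(n)\lesssim H(n+1)^d$ gives $n+1\gtrsim N^{4/(4d+1)}$. Thus $k\geq0$ for large $N$. The process $\calX_{k,S}$ has $Q(k)=N$ points, and Proposition~\ref{prop:upper} yields
\[
V(\infty)\lesssim N^{1-1/D}\log(J+2)\lesssim N^{1-1/D}\log H=N^{1-1/D}\ell_\Omega(N).\qedhere
\]
\end{proof}

\section{The height of the number of points. Proof of Theorem~\ref{th:height}}\label{sec:height}

\begin{proof}[Proof of \textup{(a)}]
There are $O(H^{d+1})$ polynomials $P\in\Lambda_d$ of height at most $H$. If the coefficient of $X^d$ is positive, it is at least $1/q$, and then $P(n)\geq n^d/(2q)$ for $n\geq2dqH$. So $P(n)\leq x$ for only $O(H+x^{1/d})$ integers $n\geq0$. This gives the bound $O(H^{d+2}x^{1/d})$. For the second assertion, take $H=x^{1/(4d+8)}$ and recall that $h_d(N)\lesssim N$.
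\end{proof}

\begin{proof}[Proof of \textup{(b)}]
If $H$ is bounded, take $N=p_0(\lceil x^{1/d}\rceil)$. For large $H$, consider the integers $N=p_0(n)+qi$ with $x^{1/d}\leq n\leq2x^{1/d}$ and $0\leq i\leq cH$. Since $p_0(n+1)-p_0(n)\gtrsim x^{1-1/d}\geq H$, they are distinct if $c$ is small. There are $\gtrsim Hx^{1/d}$ of them, and each has $N\asymp x$ and $h_d(N)\lesssim H$. By (a), they cannot all have $h_d(N)\leq H^{1/(d+3)}$.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
For $d=2$ and $i=j+1$ we have $p_j(X)=\frac12i(X+i)(X+2i)$. A direct computation gives
\[
7p_0-4p_1+p_2=X^2+2,
\]
so $h_2(t^2+2)\leq2$. On the other hand, $p_j(1)=3(1^2+\dots+i^2)$, and therefore
\begin{equation}\label{eq:three}
P(1)\in3\Z\qquad\text{for every }P\in\Lambda_2.
\end{equation}

Fix $H\geq1$ and $P\in\Lambda_2$ of height at most $H$, with $2P=aX^2+bX+c$ and $a\geq1$. Here $a,b,c$ are integers. We count the integers $1\leq t\leq x$ such that $P(n)=t^2+1$ for some integer $n$. With $y=|2an+b|$, this equation becomes
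\[
y^2-8at^2=\Delta,\qquad\Delta=b^2-4a(c-2)=O(H^2).
\]

Suppose that $\Delta=0$ and that there is a solution. Then $8a$ is a perfect square, and the integer $P(1)-1=(2a+b)^2/(8a)$ is a square as well. By \eqref{eq:three} it is congruent to $2$ modulo $3$, which is impossible.

Suppose that $\Delta\neq0$, and take two solutions with $|\Delta|^{1/2}\leq t_1<t_2$. Then $y_1\geq t_1$, and
\[
(y_1t_2-y_2t_1)(y_1t_2+y_2t_1)=\Delta(t_2^2-t_1^2)\neq0.
\]
The first factor is a nonzero integer, so $t_1t_2\leq y_1t_2\leq2|\Delta|t_2(t_2-t_1)$. Thus $t_2/t_1\geq1+1/(2|\Delta|)$, and there are $O(H^2\log x)$ possible values $t\leq x$.

Summing over the $O(H^3)$ polynomials, we find that $h_2(t^2+1)\leq H$ for at most $O(H^5\log x)$ positive integers $t\leq x$. The choice $H=x^{1/11}$ finishes the proof.
\end{proof}

\end{document}
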